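# Global Convergence of an Adaptive Distributed Observer for an Uncertain Leader over General Directed Graphs under a Sharp Gain Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an adaptive distributed observer that estimates the state and the unknown frequencies of a multi-tone leader without exchanging frequency estimates. On a general directed graph rooted at the leader, its convergence was known only semi-globally, and only after the pinned Laplacian $H$ was multiplied by a diagonal matrix $D$ that makes the spectrum real. We prove that, for every positive diagonal $D$ including the identity, the inequality $\mu_2r^2\le\mu_1^2\lambda(DH)$ gives exponential convergence for all frequencies and all initial estimates. Here $\mu_1$ and $\mu_2$ are the observer gains, $r$ is the largest tone amplitude, and $\lambda(DH)$ is the smallest real eigenvalue of $DH$. The state is always recovered, and so is the frequency of each tone with nonzero amplitude. The constant in the inequality is the best possible over all graphs. Under the strict inequality and a dwell time condition, the result extends to switching among finitely many leader-rooted digraphs. Counterexamples show that it fails for fast switching and for jointly connected networks. For fixed graphs, we also treat output matrix estimation and cooperative tracking of Euler-Lagrange systems.

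## I. INTRODUCTION

Many tasks in cooperative control of multi-agent systems (MASs) require a group of followers to track a signal that only a few of them can measure. A standard solution gives each follower an observer of the leader, driven by the estimates of its neighbors. In the first such design every follower knows the leader's system matrix [1]. In [2], only the children of the leader need it. When no follower knows this matrix, the leader is called uncertain, and its frequencies must be learned together with its state.

Modares et al. [3] proposed an adaptive observer for an uncertain leader, with asymptotic state estimation on detailed balanced graphs. Wang and Huang [4] introduced the observer studied here, which has one adaptive parameter per tone and transmits only the state estimate. It converges globally, for all positive gains, when the follower graph is undirected [4], [5] or acyclic [6].

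Related designs treat output measurements and nonlinear leaders on undirected graphs [7]–[9], and acyclic switching digraphs [10]. Liu, Wang and Huang [11] cover jointly connected networks with a different architecture. They first estimate the state and the parameters from the leader's output, and then distribute these estimates through the network.

The closest work to ours is that of Wang, Zhang and Chen [12]. To our knowledge, it contains the best available result for the observer of [4] on general directed graphs. Its main results, Theorems 1 and 2, carry three restrictions.

- The local weights $D$ must make the spectrum of $DH$ real, a construction that uses the whole graph.
- The frequencies and the initial estimates must lie in given compact sets. The gain $\mu_1$ must exceed a bound that involves the largest frequency error along trajectories and the reciprocal of the weakest amplitude.
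- The graph must be fixed.

This paper removes the first two restrictions and relaxes the third, without changing the observer. Its contributions are as follows.

1. On every fixed leader-rooted digraph and for every positive diagonal $D$, the observer converges for all frequencies and all initial estimates if $\mu_2r^2\le\mu_1^2\lambda(DH)$ (Theorem 1). A finer condition in the same theorem places no restriction on the gains when each strongly connected component is detailed balanced. It therefore includes the undirected and acyclic cases.
2. The right side of this inequality cannot be multiplied by any universal constant larger than one. On the directed ring with $N$ followers, one of them pinned, the critical value of $\mu_2r^2/\mu_1^2$ is $(\ln2+o(1))/N$ (Theorem 2).
3. With a strict margin in the inequality, global convergence persists under switching among finitely many leader-rooted digraphs if the dwell time is at least $T^*/\mu_1$. The constant $T^*$ does not depend on the frequencies or the initial estimates (Theorem 4). The dwell time condition cannot be dropped, and joint connectivity is not enough (Proposition 1).

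Gain selection still uses an upper bound on $r$ and a lower bound on $\lambda(DH)$. By Theorem 2, an amplitude bound is unavoidable whenever $DH$ has a nonreal eigenvalue.

The proofs use a Lyapunov function containing the velocity of the estimate, measured in a frame that rotates with the leader. Using a squared velocity in this way is Krasovskii's classical idea (see [13]). Here it is effective because the frequency error acts on that velocity by a pure rotation, so its size drops out of the estimates.

Section II gives preliminaries and states the problem. Section III analyzes the observer, and Section IV treats the controller. An example and conclusions follow in Sections V and VI.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Notations

The imaginary unit is $\iota$, and $\mathbf 1$ is the vector of ones. For complex vectors or scalars, $\langle a,b\rangle=\operatorname{Re}(a^*b)$. The Euclidean norm and its induced norm are $\|\cdot\|$. The maximum norm and its induced norm are $\|\cdot\|_\infty$, and the Frobenius norm is $\|\cdot\|_F$. The symbols $|\cdot|$, $\preceq$ and $\succeq$ are understood entrywise.

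For $x\in\mathbb R^{2l}$, let $x^{[k]}=x_{2k-1}-\iota x_{2k}$. Define $\phi(x)\in\mathbb R^{l\times2l}$ by
$$(\phi(x)y)_k=x_{2k-1}y_{2k}-x_{2k}y_{2k-1}=\operatorname{Im}\big(\overline{y^{[k]}}\,x^{[k]}\big).$$

A signal tends to zero *exponentially* if its norm is at most $ce^{-at}$ with $a>0$. The constant $c$ may depend on the solution.

### B. Graph theory

The leader is node $0$ and the followers are nodes $1,\dots,N$. The weight $a_{ij}\ge0$ is positive when follower $i$ receives information from node $j\ne i$, and $a_{ii}=0$. The pinned Laplacian $H\in\mathbb R^{N\times N}$ has entries $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $i\ne j$.

The graph is *leader-rooted* if every follower can be reached from node $0$ along a directed path. A *component* is a strongly connected component of the follower graph. A component $\mathcal C$ is *detailed balanced* if there are $k_i>0$ with $k_ia_{ij}=k_ja_{ji}$ for all $i,j\in\mathcal C$. Single nodes and undirected components have this property.

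### C. Matrix theory

A real matrix with nonpositive off-diagonal entries is a *Z-matrix*. It is a *nonsingular M-matrix* if its eigenvalues have positive real parts. If the graph is leader-rooted and $D$ is positive diagonal, then $DH$ is a nonsingular M-matrix [12].

**Lemma 1** ([14, Chapters 2 and 6]). *Let $K$ be a Z-matrix.*

1. *The smallest real part $\lambda(K)$ of its eigenvalues is itself an eigenvalue. If $K$ is irreducible, $\lambda(K)$ has positive left and right eigenvectors, unique up to scale.*
2. *If $K\xi\succeq c\,\xi$ for a positive vector $\xi$, then $\lambda(K)\ge c$.*
3. *If $\lambda'<\lambda(K)$, there is a positive diagonal $B$ with $BK+K^TB\ge2\lambda'B$.*
4. *$e^{-Kt}\succeq0$ for $t\ge0$.*

### D. Problem formulation

The followers are Euler-Lagrange (EL) systems
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,\qquad q_i\in\mathbb R^n.\tag{1}$$
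We assume that $M_i$ is symmetric with eigenvalues between two positive constants, and that $\dot M_i-2C_i$ is skew symmetric.

The leader is
$$\dot v=S(\omega)v,\qquad y=Ev,\qquad S(\omega)=\operatorname{diag}(\omega)\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix},\tag{2}$$
where $\omega\in\mathbb R^l$ and $E\in\mathbb R^{n\times2l}$ are unknown. Since $(S(\omega)x)^{[k]}=\iota\omega_kx^{[k]}$, the amplitudes $r_k=|v^{[k]}(t)|$ are constant. Put $r=\max_kr_k$. Repeated frequencies, zero frequencies and zero amplitudes are allowed.

**Assumption 1.** The graph is fixed and leader-rooted.

**Problem 1.** Given an upper bound on $r$, find a distributed control law such that, for all $\omega$, all $E$ and all initial states of the followers and their controllers, the closed-loop solution is bounded and $q_i-y\to0$.

## III. ADAPTIVE OBSERVER DESIGN AND ANALYSIS

### A. Observer design

We use the observer of [4], in the weighted form given in [12]:
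$$\dot{\hat\eta}_i=S(\hat\omega_i)\hat\eta_i+\mu_1d_ie_{vi},\tag{3a}$$
$$\dot{\hat\omega}_i=\mu_2d_i\,\phi(e_{vi})\hat\eta_i,\tag{3b}$$
$$\dot{\hat E}_i=d_i\sum_{j=0}^Na_{ij}(\hat y_j-\hat y_i)\hat\eta_i^T.\tag{3c}$$
Here $e_{vi}=\sum_{j=0}^Na_{ij}(\hat\eta_j-\hat\eta_i)$, $\hat y_i=\hat E_i\hat\eta_i$, $\hat\eta_0=v$ and $\hat y_0=y$. The gains $\mu_1,\mu_2$ are positive, and the $d_i$ are arbitrary positive numbers.

Write $D=\operatorname{diag}(d_1,\dots,d_N)$ and $K=DH$. The errors are $\tilde\eta_i=\hat\eta_i-v$, $\tilde\omega_i=\hat\omega_i-\omega$ and $\tilde E_i=\hat E_i-E$. Omitting the index $i$ means stacking over the followers.

**Definition 1.** For a given leader trajectory, the observer (3a), (3b) is *globally convergent* if, for all $\hat\eta(0)$ and $\hat\omega(0)$,

- the solution exists and is bounded on $[0,\infty)$;
- $\tilde\eta\to0$ and $\dot{\hat\omega}\to0$ exponentially;
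- $\tilde\omega_{ik}\to0$ exponentially for every $i$ and every $k$ with $r_k>0$.

The tones in (3a), (3b) are decoupled. Fix $k$ with $r_k>0$ and set
$$z_i=\frac{\hat\eta_i^{[k]}}{v^{[k]}},\qquad x=z-\mathbf 1,\qquad\theta_i=\frac{\tilde\omega_{ik}}{\mu_1},\qquad\beta=\frac{\mu_2r_k^2}{\mu_1^2}.$$
In the scaled time $\mu_1t$, which we again call $t$, these variables satisfy
$$\dot z_i=\iota\theta_iz_i+e_i,\qquad\dot\theta_i=\beta\operatorname{Im}(\bar z_ie_i),\qquad e=-Kx.\tag{4}$$
This system does not contain $\omega$.

Let $w=\dot z$. Since $\theta_i\operatorname{Im}(\bar z_ie_i)=\langle\iota\theta_iz_i,e_i\rangle$ and $\iota\theta_iz_i=w_i-e_i$,
$$\theta_i\dot\theta_i=\beta\big(\langle w_i,e_i\rangle-|e_i|^2\big).\tag{5}$$
This is the cancellation used for undirected graphs in [4]. On any interval where $K$ is constant, differentiating (4) gives
$$\dot w=\big(\iota\operatorname{diag}(\theta)-K\big)w+g,\qquad g_i=\iota\dot\theta_iz_i,\qquad|g_i|\le\beta|z_i|^2|e_i|.\tag{6}$$

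### B. Some technical lemmas

We first define the graph constants, under Assumption 1. For a component $\mathcal C$, let $K_{\mathcal C}$ be the corresponding principal submatrix of $K$, and let $\lambda_{\mathcal C}=\lambda(K_{\mathcal C})$. Let $\xi$ and $\zeta$ be positive right and left eigenvectors for $\lambda_{\mathcal C}$. We use the standard Perron scaling (compare [15])
$$\Gamma=\operatorname{diag}\big(\sqrt{\zeta_i/\xi_i}\big),\qquad\hat K=\Gamma K_{\mathcal C}\Gamma^{-1},$$
and measure the remaining asymmetry by
$$\sigma_{\mathcal C}=\min_{P=P^T\text{ real}}\|I-P\hat K^{-1}\|.$$
The minimum exists because it is the distance from $I$ to a linear subspace. With division by zero read as $+\infty$, define
$$\Lambda(K)=\min_{\mathcal C}\frac{\lambda_{\mathcal C}}{\sigma_{\mathcal C}},\qquad\Lambda_{\rm loc}(K)=\min_{\nu\in\operatorname{spec}K}\frac{|\nu|^2\operatorname{Re}\nu}{(\operatorname{Im}\nu)^2}.\tag{7}$$

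**Lemma 2.** *Under Assumption 1, each component satisfies $\langle u,\hat Ku\rangle\ge\lambda_{\mathcal C}\|u\|^2$ for all complex $u$. If $\mathcal C$ is detailed balanced, then $\sigma_{\mathcal C}=0$. Moreover,*
$$\lambda(K)<\Lambda(K)\le\Lambda_{\rm loc}(K).\tag{8}$$

*Proof.* The positive vector with entries $\sqrt{\xi_i\zeta_i}$ is both a left and a right eigenvector of $\hat K$ for $\lambda_{\mathcal C}$. Applying Lemma 1(2) to $\hat K+\hat K^T$ gives the first claim.

Suppose $\mathcal C$ is detailed balanced, and put $\Delta=\operatorname{diag}(k_i/d_i)$. Then $\Delta K_{\mathcal C}$ is symmetric, so $\zeta$ is a multiple of $\Delta\xi$ and $\Gamma^2$ is a multiple of $\Delta$. Hence $\hat K$ is symmetric, and $P=\hat K$ gives $\sigma_{\mathcal C}=0$.

For any component, the first claim yields
$$\|(\hat K-\lambda_{\mathcal C}I)u\|^2\le\|\hat Ku\|^2-\lambda_{\mathcal C}^2\|u\|^2.$$
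Taking $P=\lambda_{\mathcal C}I$ shows that $\sigma_{\mathcal C}^2\le1-\lambda_{\mathcal C}^2/\|\hat K\|^2<1$. After a permutation, $K$ is block triangular with diagonal blocks $K_{\mathcal C}$. Thus $\lambda(K)=\min_{\mathcal C}\lambda_{\mathcal C}<\Lambda(K)$.

Finally, let $\hat Ku=\nu u$ with $\|u\|=1$. For real symmetric $P$ the number $u^*Pu$ is real, so
$$\|I-P\hat K^{-1}\|\ge|1-u^*Pu/\nu|\ge|\operatorname{Im}\nu|/|\nu|.$$
Therefore $|\nu|^2\operatorname{Re}\nu/(\operatorname{Im}\nu)^2\ge\lambda_{\mathcal C}/\sigma_{\mathcal C}^2\ge\lambda_{\mathcal C}/\sigma_{\mathcal C}$, which completes (8). ∎

The next lemma needs no connectivity. That skew symmetry keeps the state estimates bounded was observed in [12, Lemma 6]. We need an entrywise version with the exact constant.

**Lemma 3.** *Let $K(t)=DH(t)$ be bounded and piecewise constant, and let $\Phi(t,s)$ be the transition matrix of $\dot u=-K(t)u$.*

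1. *If $\dot u=(\iota\operatorname{diag}(\vartheta(t))-K(t))u+f(t)$ with $\vartheta$ real, then*
$$|u(t)|\preceq\Phi(t,s)|u(s)|+\int_s^t\Phi(t,s')|f(s')|\,ds'.$$
2. *Every solution of (4) exists on $[0,\infty)$, has $z$ bounded, and satisfies*
$$|z(t)|\preceq\mathbf 1+\Phi(t,0)\big(|z(0)|-\mathbf 1\big).$$
3. *If $x\to0$, then $\theta\to0$.*
4. *If $r_k=0$ and $\Phi(t,0)\to0$ exponentially, then $\tilde\eta_i^{[k]}$ and $\dot{\hat\omega}_{ik}$ tend to zero exponentially, and $\hat\omega_{ik}$ is bounded.*

*Proof.* See Appendix A. ∎

The linearization of (4) contains a second-order consensus system. The following criterion is therefore that of Yu, Chen and Cao [16].

**Lemma 4.** *Under Assumption 1, the Jacobian of (4) at $(x,\theta)=(0,0)$ is Hurwitz if $0<\beta<\Lambda_{\rm loc}(K)$. It has an eigenvalue with positive real part if $\beta>\Lambda_{\rm loc}(K)$.*

*Proof.* See Appendix B. ∎

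### C. Convergence analysis of the observer

We now state the main result.

**Theorem 1.** *Consider (2), (3a) and (3b) under Assumption 1, with any positive diagonal $D$ and any $\omega\in\mathbb R^l$. The observer is globally convergent if*
$$\mu_2r^2<\mu_1^2\,\Lambda(DH).\tag{9}$$
*In particular, it is globally convergent if*
$$\mu_2r^2\le\mu_1^2\,\lambda(DH).\tag{10}$$
*If every component is detailed balanced, it is globally convergent for all gains and amplitudes.*

*Proof.* The last two statements follow from the first and Lemma 2. Tones with $r_k=0$ are covered by Lemma 3(4). It remains to study (4) with $0<\beta<\Lambda(K)$. By Lemma 3(2), $z$ is bounded and $\limsup_{t\to\infty}|z_i|\le1$.

Order the components so that each receives outside information only from the leader and from earlier components. We show by induction that $x_i,w_i\in L^2[0,\infty)$ for all $i$.

Fix a component $\mathcal C$ and assume the claim for earlier ones. Write $\lambda=\lambda_{\mathcal C}$ and $\sigma=\sigma_{\mathcal C}$, and let $P$ attain $\sigma$. Put
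$$X=\Gamma x_{\mathcal C},\qquad W=\Gamma w_{\mathcal C}=\dot X,\qquad Y=\Gamma e_{\mathcal C}=-\hat KX+f.$$
Here $f$ is a fixed linear combination of the $x_j$ in earlier components, so $f,\dot f\in L^2$. For the first component, $f=0$.

Since $\beta\sigma<\lambda$, we can choose $b>\beta$ with $b\sigma<\lambda$. There is a time $t_0$ after which $\beta|z_i|^2\le b$ for all $i$. Choose $\alpha>0$ with
$$(b+\alpha\sigma)^2<4\alpha\lambda.\tag{11}$$
If $\sigma>0$, take $\alpha=b/\sigma$. If $\sigma=0$, any large $\alpha$ works. Define
$$V=\frac12\|W\|^2+\frac{\alpha}{2\beta}\|\Gamma\theta_{\mathcal C}\|^2+\frac\alpha2\langle X,PX\rangle.$$
The matrix $P$ need not be positive definite. Still, $V$ is bounded below along the solution because $X$ is bounded.

Equation (6) gives
$$\dot W=\iota\operatorname{diag}(\theta_{\mathcal C})W-\hat KW+\dot f+\Gamma g_{\mathcal C}.$$
The first term is orthogonal to $W$, and $\|\Gamma g_{\mathcal C}\|\le b\|Y\|$ for $t\ge t_0$. By Lemma 2,
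$$\langle W,\dot W\rangle\le-\lambda\|W\|^2+b\|W\|\|Y\|+\langle W,\dot f\rangle.$$

By (5) and $X=\hat K^{-1}(f-Y)$, the other two terms of $V$ have total derivative
$$\alpha\big(\langle W,Y\rangle-\|Y\|^2+\langle W,PX\rangle\big)=-\alpha\|Y\|^2+\alpha\langle W,(I-P\hat K^{-1})Y\rangle+\alpha\langle W,P\hat K^{-1}f\rangle.$$
Let $h=\dot f+\alpha P\hat K^{-1}f\in L^2$. Adding the two estimates gives, for $t\ge t_0$,
$$\dot V\le-\lambda\|W\|^2+(b+\alpha\sigma)\|W\|\|Y\|-\alpha\|Y\|^2+\|W\|\|h\|.$$
By (11) and Young's inequality, there are $c,c'>0$ such that
$$\dot V\le-c\big(\|W\|^2+\|Y\|^2\big)+c'\|h\|^2.$$
Integration shows that $W,Y\in L^2$, and hence $X=\hat K^{-1}(f-Y)\in L^2$. This completes the induction.

Since $x,\dot x\in L^2$, we have $x\to0$. Lemma 3(3) then gives $\theta\to0$. By (8) and Lemma 4, the limit is a locally exponentially stable equilibrium of the autonomous system (4). Hence $x$, $\theta$ and $\dot\theta$ tend to zero exponentially. ∎

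**Remark 1.** Theorem 1 contains [12, Theorems 1 and 2], with the explicit choice $\mu_1\ge r\sqrt{\mu_2/\lambda(DH)}$. The decay exponent does not depend on $\omega$ or on the initial estimates. The prefactor cannot be linear in the initial error, because Lemma 3(2) bounds $\dot{\hat\omega}$ independently of $\hat\omega(0)$.

We next show that the constant in (10) is optimal. Let $H_N$ be the pinned Laplacian of the directed ring $1\to2\to\cdots\to N\to1$ with the single extra edge $0\to1$ and unit weights. It is known that large rings can destabilize second-order consensus [17]. The point here is that the onset of instability matches the global condition (10).

**Theorem 2.**

1. *Under Assumption 1, suppose $\mu_2r^2>\mu_1^2\Lambda_{\rm loc}(DH)$. Then $\tilde\eta\not\to0$ for Lebesgue almost every $(\hat\eta(0),\hat\omega(0))$.*
2. *Each of $\lambda(H_N)$, $\Lambda(H_N)$ and $\Lambda_{\rm loc}(H_N)$ equals $(\ln2+o(1))/N$ as $N\to\infty$.*

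*Consequently, for any $c>1$ and all large $N$, the observer on this ring with $D=I$ and $\mu_2r^2=c\,\mu_1^2\lambda(H_N)$ fails to converge from almost every initial estimate.*

*Proof.* 1) Consider a tone of amplitude $r$, and let $\Psi$ be the time-one map of (4). It is a smooth local diffeomorphism of the whole state space. By Lemma 4, its derivative at the origin has an eigenvalue of modulus larger than one.

The center-stable manifold theorem [18, Theorem III.7] gives a neighborhood of the origin and a $C^1$ submanifold $\mathcal M$ of positive codimension that contains every point whose forward orbit stays in that neighborhood. Thus every point attracted to the origin lies in the null set $\bigcup_{j\ge0}\Psi^{-j}(\mathcal M)$. By Lemma 3(3), $x\not\to0$ outside this set. Fubini's theorem accounts for the other tones.

2) We have $\det(H_N-\nu I)=(2-\nu)(1-\nu)^{N-1}-1$. With $\nu=u/N$, this converges to $2e^{-u}-1$, locally uniformly in $u\in\mathbb C$.

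The determinant is strictly decreasing for real $\nu\le1$ and changes sign on $(0,1)$. Its zero there is $\lambda(H_N)$, so $N\lambda(H_N)\to\ln2$.

Fix an integer $j\ge1$. By Hurwitz's theorem on zeros of analytic functions, there are eigenvalues $\nu_N$ with $N\nu_N\to\ln2+2\pi j\iota$. Then (7) gives
$$\limsup_{N\to\infty}N\Lambda_{\rm loc}(H_N)\le\Big(1+\frac{(\ln2)^2}{4\pi^2j^2}\Big)\ln2.$$
Letting $j\to\infty$ and using (8) proves the claim. The final statement follows from 1) and 2). ∎

The analysis of (3c) in [12] also uses the real spectrum of $DH$. A diagonal Lyapunov function avoids this.

**Theorem 3.** *Suppose Assumption 1 and (9) hold. For all initial conditions, $\hat E_i$ is bounded, and $\dot{\hat E}_i$, $\hat y_i-y$ and $\dot{\hat y}_i-\dot y$ tend to zero. If also every $r_k>0$ and the eigenvalues of $S(\omega)$ are simple, then $\tilde E_i\to0$ exponentially.*

*Proof.* Let $u_i=\tilde E_i\hat\eta_i$, so that $\hat y_i-y=u_i+E\tilde\eta_i$ and
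$$\dot{\tilde E}_i=-\sum_{j=1}^NK_{ij}(u_j+E\tilde\eta_j)\hat\eta_i^T.\tag{12}$$
By Lemma 1(3), choose $B=\operatorname{diag}(b_i)$ with $b_i>0$ and $BK+K^TB>0$. For $V_E=\sum_ib_i\|\tilde E_i\|_F^2$, there are $c,c'>0$ with
$$\dot V_E=-2\sum_{i,j}b_iK_{ij}u_i^T(u_j+E\tilde\eta_j)\le-c\|u\|^2+c'\|\tilde\eta\|^2.\tag{13}$$
By Theorem 1, $\hat E_i$ is then bounded and $\hat y_i-y\in L^2$.

The system (2), (3) is polynomial and its solution is bounded, so all time derivatives of the solution are bounded. Two applications of Barbalat's lemma [13] give $\hat y_i-y\to0$ and $\dot{\hat y}_i-\dot y\to0$. Then (12) gives $\dot{\hat E}_i\to0$.

For the last claim we use the standard persistent excitation argument [19]. Under the additional hypotheses, the average of $vv^T$ over $[t,t+T]$ tends to $\frac12\operatorname{diag}(r_1^2,\dots,r_l^2)\otimes I_2$ as $T\to\infty$, uniformly in $t$. Since $\tilde\eta\to0$, there is a $T$ with $\int_t^{t+T}\hat\eta_i\hat\eta_i^T\ge I$ for all large $t$. Also,
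$$\tilde E_i(t)\hat\eta_i(s)=u_i(s)-\Big(\int_t^s\dot{\tilde E}_i\Big)\hat\eta_i(s).$$
Square this identity, integrate over $s\in[t,t+T]$, and use (12). For some $c''>c$ we obtain
$$V_E(t)\le c''\int_t^{t+T}\big(\|u\|^2+\|\tilde\eta\|^2\big).$$
Together with (13), this yields
$$V_E(t+T)\le\Big(1-\frac c{c''}\Big)V_E(t)+(c+c')\int_t^{t+T}\|\tilde\eta\|^2.$$
The last term decays exponentially, and hence so does $V_E$. ∎

### D. Switching directed graphs

**Assumption 2.** $H(t)=H^{(p(t))}$, where $p(t)$ is piecewise constant with values in a finite set $\mathcal P$, and each $H^{(p)}$ belongs to a leader-rooted graph. Each maximal interval of constancy has length at least $\tau_D>0$.

Write $K_p=DH^{(p)}$ and fix a number $\bar\beta$ with
$$0<\bar\beta<\min_{p\in\mathcal P}\lambda(K_p).\tag{14}$$

The usual dwell time argument does not apply, because no fixed time reduces every frequency error by a fixed factor (Remark 1). Instead we truncate the frequency error in the Lyapunov function. A follower with a large frequency error has a small estimate $z_i$, so by (6) it hardly excites $w$.

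Choose $R>1$ and $\lambda'$ with $\bar\beta R^2<\lambda'<\min_p\lambda(K_p)$, and put $\delta=\lambda'-\bar\beta R^2$. By Lemma 1(3), choose $B_p=\operatorname{diag}(b_{pi})\ge I$ with $B_pK_p+K_p^TB_p\ge2\lambda'B_p$. Choose $T_0\ge1$ with $\|e^{-K_pT_0}\|_\infty\le\frac12$ for all $p$.

Suppose the dwell time in scaled time is at least $T\ge T_0$. By subdividing long intervals, we obtain instants $0=t_0<t_1<\cdots$ such that $T\le t_{j+1}-t_j\le2T$ and $K$ is constant on each $(t_j,t_{j+1})$. Since $\|e^{-K_pt}\|_\infty\le1$ (Appendix A), we have $\|\Phi(t_{j+1},t_j)\|_\infty\le\frac12$. Thus $\Phi(t,0)\to0$ exponentially.

With $\kappa=\sqrt T$, define
$$F=\|w\|^2+\|e\|^2,\qquad U=\frac12\sum_{i=1}^Nb_{p(t)i}\Big(|w_i|^2+R^2\min\{\theta_i^2,\kappa\}\Big).$$

**Lemma 5.** *There is a constant $c_*$, depending only on $\{K_p\}$ and $\bar\beta$, with the following property. For $T\ge T_0$ and $0<\beta\le\bar\beta$, every solution of (4) satisfies, for all large $t$ and $j$,*
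$$U\le c_*\kappa F,\qquad U(t_j^+)\le c_*U(t_j^-),\tag{15}$$
$$\dot U\le-\delta\|w\|^2+c_*\kappa^{-1}F\quad\text{almost everywhere}.\tag{16}$$

*Proof.* See Appendix C. ∎

**Theorem 4.** *Consider (2), (3a) and (3b) under Assumption 2, and let $\bar\beta$ satisfy (14). There is a $T^*$, depending only on $\{K_p\}$ and $\bar\beta$, such that the observer is globally convergent for every $\omega\in\mathbb R^l$ whenever*
$$\mu_2r^2\le\bar\beta\mu_1^2\qquad\text{and}\qquad\mu_1\tau_D\ge T^*.$$
*In particular, for given $\tau_D$, $\mu_2$ and an upper bound on $r$, every sufficiently large $\mu_1$ works.*

*Proof.* Take
$$T=T^*=\max\big\{T_0,\ 16(2c_*^2+c_*)^2/\delta^2\big\}.$$
Tones with $r_k=0$ are covered by Lemma 3(4), so consider (4). Let $J_j=\int_{t_j}^{t_{j+1}}F$. All indices below are large enough for Lemma 5.

For $t\in(t_j,t_{j+1})$, inequality (16) gives $U(t_{j+1}^-)\le U(t)+c_*\kappa^{-1}J_j$. Average this over $t$, and use (15) and $\kappa/T=\kappa^{-1}$. The result is
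$$U(t_{j+1}^+)\le2c_*^2\kappa^{-1}J_j.$$
Integrating (16) also gives
$$\delta\int_{t_j}^{t_{j+1}}\|w\|^2\le U(t_j^+)+c_*\kappa^{-1}J_j.$$
Sum over $m\le j<m'$. Our choice of $T$ ensures $(2c_*^2+c_*)\kappa^{-1}\le\delta/4$, so
$$\int_{t_m}^{t_{m'}}\|w\|^2\le\frac{U(t_m^+)}\delta+\frac14\int_{t_m}^{t_{m'}}F.\tag{17}$$

Identity (5) holds for every graph and implies $\frac{d}{dt}\|\theta\|^2\le\beta(\|w\|^2-\|e\|^2)$. Since $\theta$ is continuous,
$$\int_{t_m}^{t_{m'}}F\le\frac{\|\theta(t_m)\|^2}\beta+2\int_{t_m}^{t_{m'}}\|w\|^2.$$
Insert (17) and let $m'\to\infty$ to obtain
$$\Sigma_m:=\int_{t_m}^\infty F\le\frac{2\|\theta(t_m)\|^2}\beta+\frac{4U(t_m^+)}\delta.\tag{18}$$
Hence $x=-K^{-1}e$ and $\dot x=w$ belong to $L^2$, and $x\to0$.

It remains to prove the exponential rate. Let $\chi=(x,\theta)$. Once $\|x\|\le\frac12$, we have $|\theta_i|\le2|w_i-e_i|$. Then $F$ lies between two positive multiples of $\|\chi\|^2$, and $\|\dot\chi\|$ is at most a constant times $\|\chi\|$.

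The intervals have lengths in $[T,2T]$. Gronwall's inequality, applied in both time directions, therefore gives a constant $c$ with
$$\sup_{[t_m,t_{m+1}]}\|\chi\|^2\le cJ_m$$
for all large $m$. By (18), $\Sigma_m\le c'J_m=c'(\Sigma_m-\Sigma_{m+1})$ for some $c'>1$ independent of $m$. Thus $\Sigma_m$ and $J_m\le\Sigma_m$ decay geometrically. It follows that $\chi$ and $\dot\theta$ tend to zero exponentially. ∎

The next result shows that neither hypothesis on the switching can simply be removed. The mechanism resembles locking to a sideband in phase-locked loops [20].

**Proposition 1.** *Let $l=1$ and $D=I$, and let $\mu_1,\mu_2>0$ and $\omega$ be arbitrary.*

1. *Let $N=2$, $r>0$, $a_{10}=a_{20}=1$ and $a_{12}=0$. Let $a_{21}$ take the values $1$ and $0$ alternately, each for a time $\tau_D$. Both graphs are leader-rooted, but for every sufficiently small $\tau_D$ some solution has $\tilde\eta\not\to0$.*
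2. *Let $N=1$. Let $a_{10}=1$ on $[j,j+\frac1{10})$ for all integers $j$, and $a_{10}=0$ otherwise. This network is jointly connected. For every sufficiently small $r>0$, the solution with $\hat\eta_1(0)=0$ and $\tilde\omega_1(0)=2\pi$ has $\tilde\omega_1(t)>3\pi/2$ for all $t\ge0$, and $\tilde\eta\not\to0$.*

*Proof.* See Appendix D. ∎

## IV. DISTRIBUTED CONTROLLER DESIGN

We return to fixed graphs and use the control law of [2], [12]:
$$\begin{aligned}\dot q_{ri}&=\hat E_iS(\hat\omega_i)\hat\eta_i-\alpha_c(q_i-\hat y_i),\qquad s_i=\dot q_i-\dot q_{ri},\\ \tau_i&=-Q_is_i+M_i\ddot q_{ri}+C_i\dot q_{ri}+G_i,\end{aligned}\tag{19}$$
where $\alpha_c>0$ and $Q_i$ is positive definite. Follower $i$ computes $\ddot q_{ri}$ from $\dot q_i$ and the right sides of (3).

**Theorem 5.** *Suppose Assumption 1 holds and (9) is satisfied by the given upper bound on $r$. Then (3) and (19) solve Problem 1, and also $\dot q_i-\dot y\to0$. No excitation condition on the leader is needed.*

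*Proof.* Substituting (19) into (1) gives $M_i\dot s_i=-(C_i+Q_i)s_i$. Hence $\frac{d}{dt}(s_i^TM_is_i)=-2s_i^TQ_is_i$, and $s_i$ decays exponentially. With $\epsilon_i=q_i-\hat y_i$, equation (3a) gives
$$\dot\epsilon_i=-\alpha_c\epsilon_i+s_i-\dot{\hat E}_i\hat\eta_i-\mu_1d_i\hat E_ie_{vi}.$$
By Theorems 1 and 3, the input of this stable linear system is bounded and tends to zero. So the solution exists for all time, and $\epsilon_i,\dot\epsilon_i$ are bounded and tend to zero. The limits $\hat y_i-y\to0$ and $\dot{\hat y}_i-\dot y\to0$ from Theorem 3 complete the proof. ∎

## V. EXAMPLE

Consider the network simulated in [12], where
$$H=\begin{bmatrix}2&0&0&-1\\-1&2&-1&0\\0&-1&1&0\\0&-1&-1&2\end{bmatrix},$$
$v(0)=(2,0.6,2,0.8,2,1)^T$ and $\mu_2=60$. Thus $r^2=5$. The vector $\xi=(4,6,7,7)^T$ satisfies $H\xi=\mathbf 1$.

For the weights $D=\operatorname{diag}(1,2,3,4)$ used in [12], Lemma 1(2) gives $\lambda(DH)\ge1/4$. Condition (10) then holds for every $\mu_1\ge35$. In particular, the value $\mu_1=80$ used there gives convergence for all frequencies and all initial estimates.

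The weights can also be omitted. For $D=I$ we have $\lambda(H)\ge1/7$, and every $\mu_1\ge46$ suffices.

## VI. CONCLUSION

On every fixed leader-rooted digraph, the observer (3a), (3b) is globally convergent when $\mu_2r^2\le\mu_1^2\lambda(DH)$, and no larger constant works for all graphs. No special choice of $D$ and no bound on the frequencies or initial estimates is needed. With a strict margin and dwell time at least $T^*/\mu_1$, the same holds under switching among finitely many leader-rooted digraphs.

Two questions are left open. First, on an individual graph we do not decide the range $\Lambda\le\mu_2r^2/\mu_1^2\le\Lambda_{\rm loc}$. This includes whether all gains work when $DH$ has real spectrum. Second, output matrix estimation and EL tracking are proved here only for fixed graphs.

## APPENDIX A: PROOF OF LEMMA 3

By Lemma 1(4), $\Phi\succeq0$. Since $K\mathbf 1\succeq0$, we have $\frac{d}{dt}e^{-Kt}\mathbf 1\preceq0$ for each value of $K$. Hence $\|e^{-Kt}\|_\infty\le1$ and $\|\Phi\|_\infty\le1$.

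1) The term $\iota\vartheta_iu_i$ does not change $|u_i|$, and the off-diagonal entries of $-K$ are nonnegative. Thus $\frac{d}{dt}|u|\preceq-K|u|+|f|$ almost everywhere. Variation of constants and $\Phi\succeq0$ give the claim.

2) Apply 1) to $u=z$ and $f=K\mathbf 1\succeq0$. The constant vector $\mathbf 1$ solves $\dot u=-Ku+K\mathbf 1$, which gives the stated bound. So $z$ and $\dot\theta$ are bounded, and there is no finite escape time.

3) If $x\to0$, then $e\to0$ and $\dot\theta\to0$. Integrating (4) gives
$$x_i(t+1)-x_i(t)=\iota\theta_i(t)\int_t^{t+1}z_i+o(1).$$
The left side tends to $0$ and the integral tends to $1$. Hence $\theta_i\to0$.

4) If $r_k=0$, then in scaled time the vector with entries $\hat\eta_i^{[k]}$ satisfies the equation in 1) with $f=0$. It decays exponentially, and by (3b) so does $\dot{\hat\omega}_{ik}$. ∎

## APPENDIX B: PROOF OF LEMMA 4

Write $x=x_R+\iota x_I$. The linearization is
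$$\dot x_R=-Kx_R,\qquad\dot x_I=\theta-Kx_I,\qquad\dot\theta=-\beta Kx_I.$$
Its eigenvalues are $-\nu$ and the roots of $s^2+\nu s+\beta\nu$, where $\nu=a+\iota b$ ranges over the spectrum of $K$ and $a>0$.

The roots are $(-\nu\pm\sqrt\Delta)/2$ with $\Delta=\nu^2-4\beta\nu$. Their larger real part has the sign of
$$2(\operatorname{Re}\sqrt\Delta)^2-2a^2=|\Delta|+\operatorname{Re}\Delta-2a^2=|\Delta|-(|\nu|^2+4\beta a).$$
Direct expansion gives
$$|\Delta|^2-(|\nu|^2+4\beta a)^2=16\beta(\beta b^2-a|\nu|^2).$$
Both claims follow from (7). ∎

## APPENDIX C: PROOF OF LEMMA 5

Below, $c$ denotes constants that depend only on $\{K_p\}$ and $\bar\beta$. They do not depend on $T$, $\beta$, the switching signal or the solution.

*Ultimate bounds.* By Lemma 3(2), eventually $|z_i|\le R$, so $\|e\|\le c$ and $\|g\|\le c$. At each $t_j$, the jump of $w$ equals the jump of $e$ and has norm at most $c$. Also $\int_0^\infty\|e^{-K_pt}\|_\infty dt\le2T_0$. Lemma 3(1), applied to (6), gives
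$$\sup_{(t_j,t_{j+1})}\|w\|_\infty\le\|w(t_j^+)\|_\infty+c,\qquad\|w(t_{j+1}^+)\|_\infty\le\tfrac12\|w(t_j^+)\|_\infty+c.$$
Hence there is a constant $c_0$ of the same kind such that, eventually,
$$|z_i|\le R,\qquad|\theta_iz_i|=|w_i-e_i|\le c_0.\tag{20}$$
We consider only such times.

*First inequality in (15).* If $\|x\|\le\frac12$, then $|\theta_i|\le2|w_i-e_i|$, so $U\le cF$. If $\|x\|>\frac12$, then $\|e\|\ge1/(2\|K_p^{-1}\|)$, so $U\le c(\|w\|^2+\kappa)\le c\kappa F$. Since $\kappa\ge1$, the inequality holds in both cases.

*Second inequality in (15).* By (20) and $\kappa\ge1$,
$$|w_i-e_i|^2\le\min\{R^2\theta_i^2,c_0^2\}\le c\min\{\theta_i^2,\kappa\}.$$
Thus $F\le cU$. The variables $x$ and $\theta$ are continuous at $t_j$, and $e(t_j^+)=K(t_j^+)K(t_j^-)^{-1}e(t_j^-)$. Therefore
$$\|w(t_j^+)\|^2\le cF(t_j^-)\le cU(t_j^-).$$
The weights $b_{pi}$ take finitely many positive values, so $U(t_j^+)\le cU(t_j^-)$.

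*Inequality (16).* By (6),
$$\dot U\le-\lambda'\sum_ib_{pi}|w_i|^2+\sum_ib_{pi}\rho_i,$$
where
$$\rho_i=\beta|z_i|^2|e_i||w_i|+\frac{R^2}2\frac{d}{dt}\min\{\theta_i^2,\kappa\}.$$
Where $\theta_i^2<\kappa$, identity (5) gives
$$\rho_i\le\beta R^2\big(2|e_i||w_i|-|e_i|^2\big)\le\bar\beta R^2|w_i|^2.$$
On the set where $\theta_i^2\ge\kappa$, the derivative of the minimum vanishes almost everywhere. There (20) gives $|z_i|^2\le c_0^2/\kappa$, so $\rho_i\le\bar\beta c_0^2\kappa^{-1}|e_i||w_i|$. Summing over $i$ and using $B_p\ge I$ proves (16). ∎

## APPENDIX D: PROOF OF PROPOSITION 1

1) Start follower 1 with zero errors, so that $z_1\equiv1$. In scaled time, follower 2 satisfies
$$\dot z=\iota\theta z+h(\Omega t)(1-z),\qquad\dot\theta=\beta h(\Omega t)\operatorname{Im}\bar z.$$
Here $\Omega=\pi/(\mu_1\tau_D)$, and $h$ is $2\pi$-periodic, equal to $2$ on $[0,\pi)$ and to $1$ on $[\pi,2\pi)$.

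Put $s=\Omega t$, $z=e^{\iota s}u$, $\theta=\Omega+\vartheta$ and $\varepsilon=1/\Omega$. Then
$$\frac{du}{ds}=\varepsilon\big[\iota\vartheta u+h(s)(e^{-\iota s}-u)\big],\qquad\frac{d\vartheta}{ds}=\varepsilon\beta h(s)\operatorname{Im}(\bar ue^{-\iota s}).$$
The period map has the form $\mathrm{id}+2\pi\varepsilon\,\mathcal F(\cdot,\varepsilon)$, where $\mathcal F$ is smooth and $\mathcal F(\cdot,0)$ is the averaged vector field.

The mean of $h$ is $3/2$, and the mean of $he^{-\iota s}$ is $-\iota/\pi$. With $u_0=-2\iota/(3\pi)$,
$$\mathcal F(u,\vartheta,0)=\Big(\iota\vartheta u+\tfrac32(u_0-u),\ \tfrac32\beta\operatorname{Im}(\bar uu_0)\Big).$$
In the variable $u/u_0$, this is (4) with $N=1$, $K=3/2$ and parameter $\beta|u_0|^2$. By Lemma 4, its zero $(u_0,0)$ is nondegenerate.

The implicit function theorem gives a periodic solution near $(u_0,0)$ for all small $\varepsilon$. Along it, $|z|$ stays near $2/(3\pi)$, so $z\not\to1$.

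2) We work in the original time. Let $a=a_{10}$, $\gamma=\mu_2r^2$ and $z=\hat\eta_1^{[1]}/v^{[1]}$. Then
$$\dot z=\iota\tilde\omega z+\mu_1a(t)(1-z),\qquad\dot{\tilde\omega}=-\gamma a(t)\operatorname{Im}z.$$
With $\tilde\omega$ frozen at $\varpi=3\pi/2$, the first equation has the $1$-periodic solution
$$z_*(t)=\int_{-\infty}^t\mu_1a(s)\exp\Big(-\mu_1\int_s^ta+\iota\varpi(t-s)\Big)ds.$$
We first show that
$$\int_0^1a\operatorname{Im}z_*\,dt<0.\tag{21}$$

Let $b=\mu_1/10$ and $\varepsilon=\varpi/10$. Write $t=\xi/10$ with $\xi\in(0,1)$. For $s<t$ with $a(s)=1$, substitute $\int_s^ta=(j+u)/10$, where $j\ge0$ is an integer and $u\in(0,1)$. Then
$$t-s=\begin{cases}j+u/10,&u<\xi,\\ j+1-(1-u)/10,&u>\xi.\end{cases}$$
Integrate over $\xi$, sum over $j$, and use $e^{\iota\varpi}=-\iota$. This gives
$$10\int_0^1az_*\,dt=\frac{1}{1+\iota e^{-b}}\int_0^1be^{-bu}\psi(u)\,du,$$
where
$$\psi(u)=(1-u)e^{\iota\varepsilon u}-\iota ue^{-\iota\varepsilon(1-u)}.$$
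Since $\cos\varepsilon>\varepsilon$, we have on $(0,1)$
$$\operatorname{Re}\psi\ge(1-u)(\cos\varepsilon-\varepsilon)>0,\qquad\operatorname{Im}\psi\le-u(\cos\varepsilon-\varepsilon)<0.$$
So the integral of $be^{-bu}\psi$ has argument in $(-\pi/2,0)$. Division by $1+\iota e^{-b}$ lowers the argument by less than $\pi/4$. This proves (21).

For the actual solution, $z(0)=0$ and Lemma 3(2) give $|z|\le1$. Hence $|\dot{\tilde\omega}|\le\gamma$. Suppose $\tilde\omega$ first reaches $\varpi$ at time $t_1$. Then $t_1\ge\pi/(2\gamma)$, and $|\tilde\omega(s)-\varpi|\le\gamma(t_1-s)$ on $[0,t_1]$.

The difference $\Delta=z-z_*$ satisfies
$$\dot\Delta=(\iota\varpi-\mu_1a)\Delta+\iota(\tilde\omega-\varpi)z.$$
Since $\mu_1\int_s^ta\ge b(t-s-1)$, variation of constants gives, for small $\gamma$,
$$\sup_{[t_1-1,t_1]}|\Delta|\le c\,(e^{-bt_1}+\gamma),$$
where $c$ depends only on $\mu_1$. This bound tends to zero with $\gamma$. For small $\gamma$, (21) therefore implies
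$$\tilde\omega(t_1)-\tilde\omega(t_1-1)=-\gamma\int_{t_1-1}^{t_1}a\operatorname{Im}z>0.$$
This contradicts the definition of $t_1$. Thus $\tilde\omega>\varpi$ for all time, and $\tilde\eta\not\to0$ by Lemma 3(3). ∎
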